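# The Size of the Gap Between Decision Trees and Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much Radon total variation ($\mathcal R\mathrm{TV}$) a shallow ReLU network needs to approximate an axis-aligned decision tree with $L_1(P)$ error $\varepsilon$. For a box in $\mathbb R^d$ under a tube-mass condition with exponent $\beta$, the barrier score of Kumar (2026) gives the upper bound $O(\varepsilon^{-d/\beta})$.

We show that the worst-case cost is $\Theta(\varepsilon^{-1/\beta}\log^{d-1}(1/\varepsilon))$, and that it is attained by a score whose threshold recovers the box exactly. For an arbitrary tree the cost is $\Theta(N\varepsilon^{-1/\beta}\log^{k-1}(1/\varepsilon))$, where $k$ is the interaction order and $N$ is the number of corners. For densities bounded above and below, the cost is $\Theta(1/\varepsilon)$.

We then let the dimension grow. Uniformly in $d\ge2$, the cube costs $\varepsilon^{-1/\beta}(\log(1/\varepsilon))^{\Theta(m)}$, where $m=\min\{d,\sqrt{d\log(1/\varepsilon)}\}$. At a fixed small error, calibration therefore costs $e^{\Theta(\sqrt d)}$, while classification costs $O(d)$.

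## 1 Introduction

Decision trees are used when predictions must be open to inspection, and it is natural to ask what a neural network must pay to imitate one. An axis-aligned tree computes the indicator $\mathbf 1_A$ of a finite union of boxes. A shallow ReLU network computes a continuous score

$$x\mapsto\sum_i a_i(w_i^\top x-b_i)_+ .$$

When the width is unrestricted, the least weight-decay penalty needed to represent a score $f$, up to an affine term, is its $\mathcal R\mathrm{TV}$ seminorm $\|f\|_{\mathcal R}$.

**Two goals and an unknown price.** Kumar (2026) distinguishes *classification*, where a superlevel set of $f$ must equal $A$, from *score learning*, where $f$ must be close to $\mathbf 1_A$. That paper shows that $\|\mathbf 1_A\|_{\mathcal R}=\infty$. For a box $B$ and a sharpness $\lambda$, it constructs a smooth barrier score with

$$\{S_B\ge1\}=B,\qquad \mathbb E_P|S_B-\mathbf 1_B|=O(\lambda^{-\beta}),\qquad \|S_B\|_{\mathcal R}=O(\lambda^d).$$

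Thus error $\varepsilon$ costs at most $O(\varepsilon^{-d/\beta})$. No rate is proved in the other direction.

**This paper.** We give matching upper and lower bounds. The dimension does not belong in the exponent of $\varepsilon$. It enters through logarithmic factors caused by the corners of the tree. The lower bounds hold for every score, with no condition on its range or its level sets.

**Contributions (informal).**

1. *The frontier of every tree.* A tree of order $k$ with $N$ corners has worst-case cost $\Theta(N\varepsilon^{-1/\beta}\log^{k-1}(1/\varepsilon))$ as $\varepsilon\to0$ (Theorem 3).
2. *The norms of the standard smoothings.* The barrier score has norm $\Theta(\lambda\log^{d-1}\lambda)$. So does Gaussian smoothing of a bounded tree at bandwidth $1/\lambda$ (Theorem 4).
3. *Bounded densities remove the logarithms.* A barrier that is softer near corners keeps exact thresholding and has the optimal cost $\Theta(1/\varepsilon)$ (Theorem 5).
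4. *A superpolynomial gap between the two goals.* We determine the cost of the cube jointly in $d$ and $\varepsilon$, up to a constant factor in the exponent of the logarithm (Theorem 6).

## 2 Related Work

**Complexity measures for shallow networks.** The function-space description of weight decay is due to Savarese et al. (2019), Ongie et al. (2020) and Parhi and Nowak (2021). The closest work to ours is Kumar (2026), from which we take the problem, the tube-mass condition and the product barrier.

General norm bounds come from Fourier moments, following Barron (1993), or from Sobolev and Besov embeddings (Mao et al., 2024; Li and Wang, 2026). For example, the embedding of $H^{(d+3)/2}$ due to Mao et al. gives $O(\lambda^{(d+2)/2})$ for $S_B$ on a bounded domain. We instead decompose each coordinate separately into dyadic scales, as in sparse-grid approximation. The removal of logarithms in Theorem 5 is modelled on the energy-based grids of Bungartz and Griebel (2004).

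**Shallow versus deep networks.** Width separations are known for radial targets (Eldan and Shamir, 2016; Safran and Shamir, 2017), and Parkinson et al. (2024) study separations in norm. Vardi et al. (2021) use communication complexity to bound network size. Here the target is a prescribed tree, and we seek bounds on the norm from both sides.

**Polynomials and communication complexity.** Theorem 6 uses several known ideas.

- The exponent $m$ is, up to constants, the $\varepsilon$-approximate degree of AND (Kahn et al., 1996; Buhrman et al., 1999). We use the Chebyshev-product approximation of Sherstov (2018) and the dual polynomial of Bogdanov et al. (2019).
- The growth $e^{\Omega(\sqrt d)}$ has the same origin as Razborov's (2003) bound for set disjointness. Our matrix estimate follows the composition method of Sherstov (2011) and Shi and Zhu (2009), in the strongly balanced form of Lee and Zhang (2010).
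- The logarithm reflects the factorization norm of the greater-than matrix (Mathias, 1993; Srinivasan and Yehudayoff, 2023). Its tensor powers also govern the discrepancy of boxes (Matoušek et al., 2014).

We prove the versions of these tools that we need. The new results are the $\mathcal R\mathrm{TV}$ bounds of Theorems 3–6.

## 3 Problem Setup

**Data space.** Data lie in $\Omega=[-1,1]^d$, and scores are defined on all of $\mathbb R^d$. Logarithms are natural. The positive constants $c,C$ may change from line to line.

**Axis-aligned decision trees.** Let $V\subset(-1,1)$ be the finite set of thresholds of a tree. The *grid* is the union of the hyperplanes $\{x_j=v\}$ with $v\in V$. The positive region $A$ is the closure of a union of grid cells, and we assume $A\ne\emptyset,\mathbb R^d$.

The functions $1$ and $\mathbf 1\{t>v\}$, $v\in V$, form a basis of the step functions with jumps in $V$. So off the grid there is a unique expansion

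$$\mathbf 1_A(x)=\Pi(x):=\sum_{J\subseteq[d]}\ \sum_{v\in V^J}c_{J,v}\prod_{j\in J}\mathbf 1\{x_j>v_j\}.\tag{1}$$

The *order* $k$ is the largest $|J|$ with a nonzero coefficient. It is at most $d$ and at most the depth of the tree. A *corner* is a pair $(J,v)$ with $|J|=k$ and $c_{J,v}\ne0$. Let $N$ be the number of corners. A corner coefficient is a $k$-fold mixed difference of $\mathbf 1_A$, so $1\le|c_{J,v}|\le2^{k-1}$.

If $A$ is bounded, then $k=d$: sending $x_j\to-\infty$ shows that all terms omitting $j$ vanish. A bounded box has $N=2^d$.

**The seminorm.** By Theorem 1 of Ongie et al. (2020), the Radon-domain seminorm $\|f\|_{\mathcal R}$ equals the least total variation of a signed measure $\alpha$ such that

$$f(x)=\int_{\mathbb S^{d-1}\times\mathbb R}\big[(w^\top x-b)_+-(-b)_+\big]\,d\alpha(w,b)+(\text{an affine function}).\tag{2}$$

We use only this description. A finite network satisfies $\|f\|_{\mathcal R}\le\frac12\sum_i(a_i^2+|w_i|^2)$, so our lower bounds apply to weight decay at every width.

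**Tube mass and calibration cost.** Let $\rho(x)$ be the Euclidean distance from $x$ to $\partial A$. For $\beta,K>0$, let $\mathcal P$ be the set of distributions on $\Omega$ such that

$$P\{\rho\le t\}\le(Kt)^\beta\qquad\text{for all }t>0.$$

We assume $K\max_\Omega\rho\ge1$, since otherwise $\mathcal P$ is empty. Any distribution on $\Omega$ satisfying Kumar's tube-mass assumption lies in $\mathcal P$ for some $K$. The *calibration cost* is

$$M_A(\varepsilon;P)=\inf\{\|f\|_{\mathcal R}:\mathbb E_P|f-\mathbf 1_A|\le\varepsilon\}.$$

### 3.1 A two-part recipe for bounding $\|f\|_{\mathcal R}$

Our upper bounds come from products of one-dimensional profiles. Let $V\subset[-1,1]$ be finite and nonempty, and let $\lambda\ge2$. Call $g\in C^5(\mathbb R)$ *$\lambda$-regular at $V$*, with constant $\kappa$, if

$$|g^{(a)}(t)|\le\kappa\,\big(\lambda^{-1}+\operatorname{dist}(t,V)\big)^{-a}(1+|t|)^{-4}\qquad(0\le a\le5).$$

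Regularity persists when $\lambda$ or $V$ is enlarged. It is also preserved by products, with a new constant.

**Lemma 1 (Products).** *Let $\emptyset\neq J\subseteq[d]$. For $j\in J$, let $g_j$ be $\lambda_j$-regular, with constant $\kappa$, at a set of at most $p$ points. Then*

$$\Big\|\prod_{j\in J}g_j(x_j)\Big\|_{\mathcal R}\le(C_p\kappa)^{|J|}\sum_{j\in J}\lambda_j\prod_{i\in J\setminus\{j\}}\log\lambda_i .$$

Our lower bounds come from signed measures that correlate weakly with every neuron. Write

$$\Delta_{a,h}=-\delta_{a-h}+2\delta_{a+h}-\delta_{a+3h},\qquad \Psi_\mu(w,b)=\int(w^\top x-b)_+\,d\mu(x),\qquad \widehat\nu(\eta)=\int e^{i\eta^\top y}d\nu(y).$$

The measure $\Delta_{a,h}$ annihilates affine functions, has total variation $4$, and integrates $\mathbf 1\{t>a\}$ to $1$. Let $F(\omega)=(1-\cos\omega)/(\pi\omega^2)$ be the Fejér probability density.

**Lemma 2 (Test measures).** *Let $\mu=\Delta_{a,h}\otimes\nu$, where $\Delta_{a,h}$ acts in coordinate $j$ and $\nu$ is a compactly supported finite signed measure in the other coordinates. For $w=(w_j,w')$,*

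$$|\Psi_\mu(w,b)|\le2h|w_j|\int F(\omega)\,\Big|\widehat\nu\Big(\frac{\omega w'}{2h|w_j|}\Big)\Big|\,d\omega,\tag{3}$$

*where the right side is zero if $w_j=0$. Moreover, for any finite linear combination $\mu$ of such measures,*

$$\Big|\int f\,d\mu\Big|\le\|f\|_{\mathcal R}\sup_{|w|=1,\ b\in\mathbb R}|\Psi_\mu(w,b)|.\tag{4}$$

Both lemmas are proved in Appendix A.

## 4 Optimal Approximation of Hard-Threshold Decision Trees

We first fix the tree and let the error tend to zero.

**Theorem 3.** *Let $A$ have order $k$ and $N$ corners. There are $c,C>0$ depending only on $(k,\beta)$, and $\varepsilon_0>0$ depending on $(A,\beta,K)$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(a) There is a smooth score $f$, with values in $[0,1]$ on $\Omega$, such that*

$$\sup_{P\in\mathcal P}\mathbb E_P|f-\mathbf 1_A|\le\varepsilon,\qquad\|f\|_{\mathcal R}\le C\,KN\,\varepsilon^{-1/\beta}\log^{k-1}(1/\varepsilon).$$

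*(b) There is a distribution $P_*\in\mathcal P$, independent of $\varepsilon$, such that*

$$M_A(\varepsilon;P_*)\ge c\,KN\,\varepsilon^{-1/\beta}\log^{k-1}(1/\varepsilon).$$

*(c) If $A$ is bounded and $C$ may depend on $A$, then the score in (a) can be chosen with $0\le f\le1$ everywhere and $\{f\ge1\}=A$.*

*Proof outline.* For (a), smooth each step in (1) at scale $1/\lambda$ and apply Lemma 1.

For (b), place a test measure at each corner. It uses $\Delta_{a,h}$ in one coordinate and a truncation of $dt/t$ in $k-1$ others. The truncated kernel has correlation of order $\log(1/h)$ with a step, but its Fourier transform is bounded. The test measure therefore has correlation of order $\log^{k-1}(1/h)$ with the tree and $O(h)$ with each neuron. Truncating different coordinates at separated scales prevents one neuron from serving two corners, which gives the factor $N$. The full proof is in Appendix B.

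**Remark.** Kumar's bound for a box is expressed through the measures of its faces. Theorem 3 shows that, for given $K$ and $\beta$, the leading order depends on the tree only through $k$ and $N$.

## 5 The Cost of Smoothed Decision Trees

### 5.1 Smoothing at a single scale

Kumar's barrier for $B=\prod_j[\ell_j,u_j]$ can be written as

$$S_B(x)=\prod_{j=1}^d\vartheta(\lambda(x_j-\ell_j))\,\vartheta(\lambda(u_j-x_j)).$$

Here $\vartheta$ is a fixed smooth nondecreasing function, equal to $e^t$ for $t\le-c_0$ and to $1$ for $t\ge0$. The next result identifies the growth of its norm, along with that of two other surrogates from the same paper.

**Theorem 4.** *As $\lambda\to\infty$, with the tree fixed:*

*(a) For a box $B\subset(-1,1)^d$ with nonempty interior, $\|S_B\|_{\mathcal R}=\Theta(\lambda\log^{d-1}\lambda)$. The upper bound $C^d\lambda\log^{d-1}\lambda$ holds for all $\lambda\ge2$, with $C$ depending only on $\vartheta$.*

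*(b) For bounded $A$, the convolution of $\mathbf 1_A$ with a Gaussian of covariance $\lambda^{-2}I$ has norm $\Theta(\lambda\log^{d-1}\lambda)$.*

*(c) Consider a product of $k\ge1$ logistic splits of temperature $1/\lambda$ in distinct coordinates. The least norm of a score agreeing with it on $\Omega$ is $\Theta(\lambda\log^{k-1}\lambda)$.*

The proof is in Appendix C. Kumar shows that the logistic product has infinite norm on $\mathbb R^d$ when $k\ge2$. By (c), this divergence disappears when agreement is required only on the data domain.

### 5.2 Smoothing that adapts to corners

The distribution $P_*$ concentrates near corners. A distribution with bounded density cannot do this, so a softer transition there costs little accuracy.

**Theorem 5.** *Let $A$ be any tree, and let $P$ have a density on $\Omega$ bounded above and away from zero. Then $M_A(\varepsilon;P)=\Theta(1/\varepsilon)$ as $\varepsilon\to0$. The upper bound needs only a bounded density. It is attained by a smooth $S:\mathbb R^d\to[0,1]$ with $\{S\ge1\}=A\cap\Omega$.*

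The proof is in Appendix D. For uniform data, $S_B$ has error of order $1/\lambda$. By Theorem 4, it is therefore suboptimal by a factor of order $\log^{d-1}(1/\varepsilon)$.

## 6 Calibration Is Hard in High Dimension

Classifying a box takes only $2d$ neurons. The score

$$s_\lambda(x)=1-\lambda\sum_j\big[(x_j-u_j)_++(\ell_j-x_j)_+\big]$$

satisfies $\{s_\lambda\ge1\}=B$ and $\|s_\lambda\|_{\mathcal R}\le2d\lambda$. It is nonpositive at distance $1/\lambda$ or more from $B$. Calibration is much more expensive.

**Theorem 6.** *Fix $\beta>0$ and $K\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $(\beta,K)$, with the following property. Let $d\ge2$, $B=[-\frac12,\frac12]^d$ and $0<\varepsilon\le\varepsilon_0$. Put $L=\log(1/\varepsilon)$ and $m=\min\{d,\sqrt{dL}\}$. Then*

$$\varepsilon^{-1/\beta}L^{cm}\ \le\ \sup_{P\in\mathcal P}M_B(\varepsilon;P)\ \le\ \varepsilon^{-1/\beta}L^{Cm}.$$

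*One score $S:\mathbb R^d\to[0,1]$ with $\{S\ge1\}=B$ attains the upper bound for all $P\in\mathcal P$.*

*Proof outline.* For the upper bound, replace the product of $d$ barriers by a polynomial of degree $O(m)$ in those barriers, and apply Lemma 1 to each monomial. For the lower bound, embed a conjunction of order $d$ many signed comparisons in the cube. A dual polynomial for AND then gives a measure with Fourier transform at most $L^{-cm}$, to which Lemma 2 applies. The full proof is in Appendix E.

**Remark (One output nonlinearity closes the gap).** With $\lambda=K\varepsilon^{-1/\beta}$, the clipped score $(s_\lambda)_+$ has error at most $\varepsilon$ for every $P\in\mathcal P$. At a fixed small error, a single ReLU at the output thus lowers the required norm from $e^{\Theta(\sqrt d)}$ to $O(d)$.

## 7 Conclusion and Future Work

The cost of calibrating a shallow network to a tree has two sources. Crossing a face costs $\varepsilon^{-1/\beta}$ in every dimension. Corners add logarithmic factors, which disappear for bounded densities in fixed dimension. In the worst case over distributions, corners also make the cost superpolynomial in $d$.

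**Future directions.** We have not identified the leading constant in Theorem 3 or the constant in the exponent of Theorem 6. The hard distributions in both theorems are singular, and we do not determine the dependence on $d$ under uniform data.

## References

- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- A. Bogdanov, N. S. Mande, J. Thaler, C. Williamson. Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326, 2019.
- H. Buhrman, R. Cleve, R. de Wolf, C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- H.-J. Bungartz, M. Griebel. Sparse grids. *Acta Numerica*, 2004.
- R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- J. Kahn, N. Linial, A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
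- A. Kumar. A gap between decision trees and neural networks. arXiv:2601.03919, 2026.
- T. Lee, S. Zhang. Composition theorems in communication complexity. arXiv:1003.1443, 2010.
- Y. Li, Y. Wang. Sharp embeddings between quasi-Banach Besov spaces and shallow ReLU variation spaces. arXiv:2609.00680, 2026.
- T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
- R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.
- J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. arXiv:1408.1376, 2014.
- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
- R. Parhi, R. D. Nowak. Banach space representer theorems for neural networks and ridge splines. *JMLR*, 2021.
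- S. Parkinson, G. Ongie, R. Willett, O. Shamir, N. Srebro. Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808, 2024.
- A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.
- I. Safran, O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.
- P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? *COLT*, 2019.
- A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.
- A. A. Sherstov. Algorithmic polynomials. *STOC*, 2018.
- Y. Shi, Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Inf. Comput.*, 2009.
- S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703, 2023.
- G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. arXiv:2102.00314, 2021.

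# Supplementary Materials

- Appendix A: Norm estimates (Lemmas 1 and 2)
- Appendix B: Hard-threshold trees (Theorem 3)
- Appendix C: Single-scale smoothing (Theorem 4)
- Appendix D: Corner-adapted smoothing (Theorem 5)
- Appendix E: High dimension (Theorem 6)

Fix two smooth functions $\chi,\theta:\mathbb R\to[0,1]$. The cutoff $\chi$ is even, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$, and zero outside $(-2,2)$. The step $\theta$ is nondecreasing, zero on $(-\infty,-1]$, and equal to $1$ exactly on $[0,\infty)$. For a finite set $V$, put

$$\chi_n(t)=1-\prod_{v\in V}\big(1-\chi(2^n(t-v))\big).$$

Then $\chi_n=1$ within $2^{-n}$ of $V$, $\chi_n=0$ at distance at least $2^{1-n}$ from $V$, and $\chi_{n+1}\le\chi_n$. Also $|\chi_n^{(a)}|\le C_{|V|}2^{an}$ for $a\le5$.

## A Norm Estimates

Two properties follow from (2).

- If $f=\sum_nf_n$ pointwise, then $\|f\|_{\mathcal R}\le\sum_n\|f_n\|_{\mathcal R}$. When the right side is finite, the representing measures sum in total variation. The remaining affine terms then converge pointwise, necessarily to an affine function.
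- If $T:\mathbb R^d\to\mathbb R^k$ is linear and onto, then $\|f(T\cdot+z)\|_{\mathcal R}\le\|T\|_{\rm op}\|f\|_{\mathcal R}$. Indeed, a unit weight $w$ becomes $T^\top w$, and normalizing it multiplies its coefficient by at most $\|T\|_{\rm op}$.

### A.1 Products of bumps

**Lemma 7.** *Let $f\in C^2(\mathbb R^k)$ be real. Suppose that*

$$g(x):=2f(x)+4x^\top\nabla f(x)+x^\top\nabla^2f(x)\,x=\int e^{i\xi^\top x}\gamma(\xi)\,d\xi,$$

*where $\int(1+|\xi|)|\gamma|<\infty$. Then $\|f\|_{\mathcal R}\le C\int|\xi||\gamma(\xi)|\,d\xi$ for an absolute constant $C$.*

*Proof.* We have $\frac{d^2}{ds^2}[s^2f(sx)]=g(sx)$. Taylor's formula at $s=0$ gives

$$f(x)=\int_0^1(1-s)g(sx)\,ds=\int\phi(\xi^\top x)\gamma(\xi)\,d\xi,\qquad\phi(t)=\int_0^1(1-s)e^{ist}ds.$$

Now $\phi''(t)=-\int_0^1s^2(1-s)e^{ist}ds$, and $s^2(1-s)$ vanishes at both endpoints. Two integrations by parts give $|\phi''(t)|\le C(1+|t|)^{-2}$. Since $\phi'(-\infty)=0$,

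$$\phi(t)=\phi(0)+\int\big[(t-b)_+-(-b)_+\big]\phi''(b)\,db.$$

Substitute $t=\xi^\top x$, normalize $\xi$, and take real parts. This gives (2) with total variation at most $\|\phi''\|_1\int|\xi||\gamma|$. Fubini's theorem applies because the bracket is at most $|\xi||x|$ in absolute value. ∎

Call $\varphi\in C^5(\mathbb R)$ a *bump* if $|\varphi^{(a)}(t)|\le(1+|t|)^{-4}$ for $0\le a\le5$.

**Lemma 8.** *For bumps $\varphi_j$, centres $v_j$ and integers $n_j\ge0$,*

$$\Big\|\prod_{j\in J}\varphi_j\big(2^{n_j}(x_j-v_j)\big)\Big\|_{\mathcal R}\le C^{|J|}\,2^{\max_jn_j}.$$

*Proof.* Put $k=|J|$. By the affine property, it suffices to show that $f=\prod_j\varphi_j(x_j)$ has norm at most $C^k$ on $\mathbb R^k$.

The function $g$ of Lemma 7 is a sum of $k^2+4k+2$ tensor products of functions $t^a\varphi_j^{(a)}(t)$ with $a\le2$. Each such function and its first three derivatives are $O((1+|t|)^{-2})$. Its Fourier transform is therefore $O((1+|\omega|)^{-3})$. Using $|\xi|\le\prod_j(1+|\xi_j|)$, we get $\int(1+|\xi|)|\gamma|\le C^k$. ∎

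### A.2 Proof of Lemma 1

Let $g$ be $\lambda$-regular at $V=\{v_1,\dots,v_p\}$, and set $n^*=\lfloor\log_2\lambda\rfloor$. Decompose

$$g=g(1-\chi_0)+\sum_{n=0}^{n^*-1}g(\chi_n-\chi_{n+1})+g\chi_{n^*}.$$

The first term is supported at distance at least $1$ from $V$, so it is $C_p\kappa$ times a bump.

The piece with index $n\in\{0,\dots,n^*\}$ is supported within $2^{1-n}$ of $V$. On its support, $\lambda^{-1}+\operatorname{dist}(t,V)\ge2^{-n-1}$. Hence its $a$th derivative is at most $C_p\kappa2^{an}$. Split this piece using the functions

$$\chi(2^{n-1}(t-v_i))\prod_{l<i}\big(1-\chi(2^{n-1}(t-v_l))\big),\qquad1\le i\le p,$$

which sum to $1$ on its support. The $i$th part equals $C_p\kappa\,\varphi(2^n(t-v_i))$ for a bump $\varphi$ supported in $[-4,4]$.

Decompose every $g_j$ in this way, expand the product, and apply Lemma 8. The norm is at most

$$(C_p\kappa)^{|J|}\sum_{(n_j):\ 0\le n_j\le n_j^*}2^{\max_jn_j}\ \le\ (C_p\kappa)^{|J|}\sum_{j}2^{n_j^*+1}\prod_{i\ne j}(n_i^*+1).$$

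Finally, $2^{n_j^*}\le\lambda_j$ and $n_i^*+1\le3\log\lambda_i$. ∎

### A.3 Proof of Lemma 2

If $w_j=0$, then $\Psi_\mu=0$. Otherwise put $r=2h|w_j|$ and $z=w_j(a+h)+w'^\top y-b$. Integrating the neuron against $\Delta_{a,h}$ gives

$$-(z-r)_++2z_+-(z+r)_+=-(r-|z|)_+=-r\int F(\omega)e^{i\omega z/r}d\omega.$$

Integrating in $y$ against $\nu$ proves (3). Since $\mu$ annihilates affine functions, (2) gives $\int f\,d\mu=\int\Psi_\mu\,d\alpha$. This proves (4). ∎

## B Hard-Threshold Trees

### B.1 Proof of Theorem 3(a)

For $\lambda\ge2$, set

$$f(x)=\sum_{J,v}c_{J,v}\prod_{j\in J}\theta(\lambda(x_j-v_j))\chi(x_j).$$

Each one-dimensional factor is $\lambda$-regular at $\{v_j\}$ with an absolute constant. By Lemma 1, the corners contribute at most $C_kN\lambda\log^{k-1}\lambda$ to the norm. The finitely many terms of lower order contribute $o(\lambda\log^{k-1}\lambda)$.

Let $U\in[0,1]^d$ have independent coordinates, where $-U_j$ has distribution function $\theta$. On $\Omega$ we have $f(x)=\mathbb E\,\Pi(x+U/\lambda)\in[0,1]$.

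For each $x$ and all small $s>0$, the point $x-s(1,\dots,1)$ is off the grid and has the same value of $\Pi$ as $x$. So $\Pi=\mathbf 1_A$ everywhere outside $\partial A$.

Suppose $x\in\Omega$, $\rho(x)>\sqrt k/\lambda$ and $u\in[0,1/\lambda]^d$. On $\{0,1\}^d$, the function

$$z\mapsto\Pi\big(x+(z_ju_j)_j\big)-\Pi(x)$$

is a multilinear polynomial of degree at most $k$. It vanishes whenever $z$ has at most $k$ ones, so it vanishes identically. Hence $f(x)=\mathbf 1_A(x)$.

The error is therefore at most $(K\sqrt k/\lambda)^\beta$. Take $\lambda=K\sqrt k\,\varepsilon^{-1/\beta}$, and note that $\log\lambda\le\frac2\beta\log(1/\varepsilon)$ for small $\varepsilon$. ∎

### B.2 Proof of Theorem 3(c)

Write $A$ as a finite union of boxes $\prod_j[\ell_{ij},u_{ij}]$ with endpoints in $V$. For $\boldsymbol\lambda\in[2,\infty)^d$, define

$$S_{\boldsymbol\lambda}(x)=1-\prod_i\Big(1-\prod_j\theta(\lambda_j(x_j-\ell_{ij}))\,\theta(\lambda_j(u_{ij}-x_j))\Big).\tag{5}$$

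This score is smooth, takes values in $[0,1]$, and equals $1$ exactly on $A$. Expanding (5) gives a fixed number of signed tensor products. In each, the $j$th factor is $\lambda_j$-regular at $V$ with constant $C_A$.

Write $S_\lambda$ when all $\lambda_j$ equal $\lambda$. Lemma 1 gives $\|S_\lambda\|_{\mathcal R}\le C_A\lambda\log^{d-1}\lambda$. Also $S_\lambda=\mathbf 1_A$ wherever $\rho>\sqrt d/\lambda$. Take $\lambda=K\sqrt d\,\varepsilon^{-1/\beta}$ and recall that $k=d$. ∎

### B.3 Test measures at the corners

Let $h>0$ be small, $s=h^{1/(2k)}$ and $\Lambda=\log(1/s)$. Fix a closed interval $I\subset[-1,1]\setminus V$ of positive length. For a corner $(J,v)$ with $J=\{j_1<\dots<j_k\}$, let $\mu_{J,v}$ be the product of the following measures:

- in coordinate $j_k$, the measure $\Delta_{v_{j_k},h}$;
- in coordinate $j_r$ with $r<k$, the measure $\nu_{j_r}=dt/(t-v_{j_r})$ restricted to $s^{2r+1}\le|t-v_{j_r}|\le s^{2r}$;
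- in coordinate $i\notin J$, the uniform probability measure $\nu_i$ on $I$.

For small $h$, the support lies in $\Omega$ and at distance at least $h$ from the grid.

In a coordinate $j\in J$, the measure annihilates constants and every basis step except the one at $v_j$. Since $|J|$ is maximal, only one term of (1) survives integration. Thus

$$\int\mathbf 1_A\,d\mu_{J,v}=c_{J,v}\Lambda^{k-1},\qquad\|\mu_{J,v}\|_{\rm TV}=2^{k+1}\Lambda^{k-1}.\tag{6}$$

For $0<a<b$, the sine integral satisfies $|\int_a^b\frac{\sin t}t\,dt|\le\min\{2,b,2/a\}$. Consequently, for $r<k$ and $i\notin J$,

$$|\widehat\nu_{j_r}(\eta)|\le\min\Big\{4,\ 2|\eta|s^{2r},\ \frac4{|\eta|s^{2r+1}}\Big\},\qquad|\widehat\nu_i(\eta)|\le\min\Big\{1,\frac2{|I||\eta|}\Big\}.\tag{7}$$

**Lemma 9 (One neuron serves one corner).** *For all sufficiently small $h$, every unit vector $w$ and every $b$,*

$$\sum_{\text{corners }(J,v)}|\Psi_{\mu_{J,v}}(w,b)|\le4^kh.$$

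*Proof.* By (3) and (7), each term is at most $4^kh/2$. Suppose the lemma fails. Then there are $\gamma>0$, two fixed distinct corners $(J,v)$ and $(J',v')$, and a sequence of triples $(h,w,b)$ with $h\to0$, along which both terms are at least $\gamma h$. Constants below may depend on this sequence.

Consider the corner $(J,v)$. By (3), $|w_{j_k}|\ge c=chs^{-2k}$, and the integral in (3) stays bounded away from zero. Its integrand is $F$ times a product of bounded factors. By dominated convergence, no factor can tend to zero for all $\omega\neq0$ along a subsequence. So (7) forces, eventually,

$$chs^{-2r}\le|w_{j_r}|\le Chs^{-2r-1}\quad(r<k),\qquad|w_i|\le Ch\quad(i\notin J).\tag{8}$$

In particular $J=\{i:|w_i|/h\to\infty\}$. The same holds for $J'$, so $J'=J$ and $v'\ne v$.

These bounds also give $|w_{j_r}|\le Cs|w_{j_{r+1}}|$ for $r<k$. In the sum below, the largest $r$ with $v_{j_r}\ne v'_{j_r}$ therefore dominates, and

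$$\Big|\sum_{j\in J}w_j(v_j-v_j')\Big|\ge chs^{-2}.\tag{9}$$

On the other hand, (8) gives $|w^\top x-\sum_{j\in J}w_jv_j|\le Ch/s$ on the support of $\mu_{J,v}$. The function $w^\top x-b$ takes both signs on this support, because otherwise the neuron is affine there and its integral vanishes. Hence $|b-\sum_{j\in J}w_jv_j|\le Ch/s$. The same holds for $v'$, which contradicts (9) as $s\to0$. ∎

### B.4 Proof of Theorem 3(b)

Put $\mu=\sum\operatorname{sign}(c_{J,v})\mu_{J,v}$, where the sum is over corners. Let $Q_h$ be $\sum|\mu_{J,v}|$ normalized to a probability measure. By (4), (6) and Lemma 9,

$$N\Lambda^{k-1}\le\int\mathbf 1_A\,d\mu\le4^kh\|f\|_{\mathcal R}+2^{k+1}N\Lambda^{k-1}\,\mathbb E_{Q_h}|f-\mathbf 1_A|.$$

Therefore

$$\mathbb E_{Q_h}|f-\mathbf 1_A|\le2^{-k-2}\quad\Longrightarrow\quad\|f\|_{\mathcal R}\ge c_kN\,h^{-1}\log^{k-1}(1/h).\tag{10}$$

Choose $x_0\in\Omega$ with $K\rho(x_0)\ge1$. Choose $n_0$ so that $K2^{-n_0}\le1$ and the construction above is valid for $h\le2^{-n_0}$. With $p_n=(1-2^{-\beta})(K2^{-n})^\beta$, define

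$$P_*=\sum_{n\ge n_0}p_nQ_{2^{-n}}+\big(1-(K2^{-n_0})^\beta\big)\delta_{x_0}.$$

For $t<\rho(x_0)$, we have $P_*\{\rho\le t\}\le\sum_{2^{-n}\le t}p_n\le(Kt)^\beta$. For larger $t$, we have $(Kt)^\beta\ge1$. So $P_*\in\mathcal P$.

Suppose $\mathbb E_{P_*}|f-\mathbf 1_A|\le\varepsilon$ with $\varepsilon$ small. Take the largest $n\geq n_0$ with $p_n\ge2^{k+2}\varepsilon$. The hypothesis of (10) holds for $h=2^{-n}$. Maximality of $n$ gives $1/h\ge c_{k,\beta}K\varepsilon^{-1/\beta}$, and hence $\log(1/h)\ge\frac1{2\beta}\log(1/\varepsilon)$ for small $\varepsilon$. Substituting into (10) completes the proof. ∎

## C Single-Scale Smoothing

*Proof of Theorem 4.* In (a), the score is a tensor product. In (b), it is a finite sum of tensor products, one for each cell of $A$. In (c), multiply each logistic factor by $\chi(x_j)$, which changes nothing on $\Omega$.

In (a) and (b), each factor $g$ has a set $V$ of two thresholds and satisfies

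$$|g(t)|\le C(1+|t|)^{-4},\qquad|g^{(a)}(t)|\le C\lambda^ae^{-\lambda\operatorname{dist}(t,V)}\quad(1\le a\le5).$$

Since $(1+u)^9e^{-u}$ is bounded on $[0,\infty)$, the factor is $\lambda$-regular. A logistic factor obeys the same derivative bounds, so its product with $\chi$ is also $\lambda$-regular. Lemma 1 gives all the upper bounds.

For the lower bounds, let $A$ be the corresponding hard region. It has order $d$ in (a) and (b), and order $k$ in (c). Every score in question satisfies

$$|f-\mathbf 1_A|\le Ce^{-c\lambda\rho}\qquad\text{on }\Omega.$$

In (a), this holds because $\vartheta(t)\le e^{c_0+t}$ and a point outside $B$ violates some constraint by at least $\rho/\sqrt d$. In (b) and (c), we have $f(x)=\mathbb E\,\mathbf 1_A(x+Z/\lambda)$ on $\Omega$, where $Z$ has independent Gaussian or logistic coordinates. The error at $x$ is then at most $\mathbb P\{|Z|\ge\lambda\rho(x)\}$.

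Take $P_*$ from Theorem 3 with $\beta=1$. Then $\mathbb E_{P_*}e^{-c\lambda\rho}\le K/(c\lambda)$, so the error is $O(1/\lambda)$. Theorem 3(b) gives the lower bounds. ∎

## D Corner-Adapted Smoothing

Constants in this appendix may depend on $A$, $d$ and the density bounds.

### D.1 The upper bound in Theorem 5

Add $\pm1$ to $V$, and use the scores (5) for the compact set $A\cap\Omega$. Fix an integer $q\ge1$.

For $1\le n\le q$, let $\Phi_n(x)$ be the probability that at least two of $d$ independent events occur, where event $j$ has probability $\chi_{2n}(x_j)$. This is a fixed multilinear polynomial in the $\chi_{2n}(x_j)$. It equals $1$ if two coordinates are within $4^{-n}$ of $V$. It vanishes unless two coordinates are within $2\cdot4^{-n}$ of $V$.

Set $\Phi_0=1$ and $\Phi_{q+1}=0$, so that $\Phi_n\ge\Phi_{n+1}$ for $0\le n\le q$. Define

$$S=\sum_{n=0}^q(\Phi_n-\Phi_{n+1})\,S_{\lambda_n},\qquad\lambda_n=8^q2^{-n}.$$

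At each point, $S$ is a convex combination of the $S_{\lambda_n}$. So $0\le S\le1$ and $\{S\ge1\}=A\cap\Omega$.

*Error.* On $\Omega$ we have $|S-\mathbf 1_A|\le\sum_n\Phi_n|S_{\lambda_n}-\mathbf 1_A|$. The $n$th term vanishes unless some coordinate is within $1/\lambda_n$ of $V$. For $n\ge1$, a different coordinate must also be within $2\cdot4^{-n}$ of $V$. Hence

$$\mathbb E_P|S-\mathbf 1_A|\le C\sum_n\frac{4^{-n}}{\lambda_n}\le C8^{-q}.$$

*Norm.* Let $n<q$ and $r=4^{n+1}\le\lambda_n$. Where $\Phi_n\ne\Phi_{n+1}$, we have $\Phi_{n+1}<1$, so at most one coordinate is within $1/r$ of $V$. In every other coordinate, changing the sharpness from $\lambda_n$ to $r$ does not affect (5). On this set, therefore,

$$S_{\lambda_n}=\sum_{j=1}^dS_{(r,\dots,r,\lambda_n,r,\dots,r)}-(d-1)S_r,$$

with $\lambda_n$ in position $j$.

Both $\chi_{2n}$ and $\chi_{2n+2}$ are $r$-regular, with a constant independent of $n$. Thus the $n$th summand of $S$ is a combination of boundedly many tensor products. Each has one $\lambda_n$-regular factor and $d-1$ factors that are $r$-regular. By Lemma 1, the summand has norm at most

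$$C\big(\lambda_n(n+1)^{d-1}+4^nq^{d-1}\big).$$

The last summand is $\Phi_qS_{4^q}$, whose norm is at most $C4^qq^{d-1}$ by the same lemma. Summing gives

$$\|S\|_{\mathcal R}\le C(8^q+4^qq^{d-1})\le C8^q.$$

Choose $8^q$ comparable to a sufficiently large multiple of $1/\varepsilon$. ∎

### D.2 The lower bound in Theorem 5

Two adjacent grid cells have different labels. Let $e_j$ be normal to their common face. Let $\Sigma$ be a compact $(d-1)$-dimensional box in the relative interior of that face and in the interior of $\Omega$. When $d=1$, it is a point of measure $1$.

Put $E=|f-\mathbf 1_A|$. For $x\in\Sigma$ and $0<h\le h_0(A,\Sigma)$, Lemma 2 with $\nu$ a point mass gives

$$1\le2h\|f\|_{\mathcal R}+E(x-he_j)+2E(x+he_j)+E(x+3he_j).$$

Integrate over $x\in\Sigma$ and $0<h<h_1:=\min\{h_0,1/(4\|f\|_{\mathcal R})\}$. This yields

$$\tfrac12|\Sigma|h_1\le4\int_\Omega E\le C\,\mathbb E_PE.$$

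If $\mathbb E_PE\le\varepsilon$ and $\varepsilon$ is small, then $h_1\le C\varepsilon<h_0$. Hence $\|f\|_{\mathcal R}\ge c/\varepsilon$. ∎

## E High Dimension

Constants in this appendix do not depend on $d$.

### E.1 The upper bound in Theorem 6

The following construction is that of Sherstov (2018), squared to make it nonnegative.

**Lemma 10.** *Let $q\ge1$ be an integer and $D=\min\{d,\sqrt{dq}\}$. There is a multilinear polynomial $p$ of degree at most $CD$ whose absolute coefficients sum to at most $e^{CD}$, such that $p(1,\dots,1)=1$ and $0\le p\le2^{-q}$ elsewhere on $\{0,1\}^d$.*

*Proof.* If $q\ge d$, take $p=\prod_jz_j$. Otherwise let $T_r$ denote the Chebyshev polynomials. For $1\le i<q$, put $r_i=\lceil\sqrt{d/i}\,\rceil$ and

$$H_i(u)=T_{r_i}\Big(1-\big(1-\cos\tfrac\pi{2r_i}\big)\tfrac{d}{i}\,u\Big).$$

Then $H_i(0)=1$ and $H_i(i/d)=0$. The coefficient of $-u$ in the argument is at most $\pi^2/8<2$, so $|H_i|\le1$ on $[0,1]$.

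With $y=q/d$ and $r=\lceil(q+1)/\sqrt y\,\rceil$, put $H_q(u)=T_r(1+y-u)/T_r(1+y)$. We have

$$T_r(1+y)\ge\tfrac12(1+\sqrt y)^r\ge2^{r\sqrt y-1}\ge2^q.$$

So $H_q(0)=1$, $|H_q|\le1$ on $[0,1]$, and $|H_q|\le2^{-q}$ on $[y,1]$.

The polynomial $H=\prod_{i\le q}H_i^2$ has degree at most $14\sqrt{dq}$ and maps $[0,1]$ into $[0,1]$. The coefficients of $H(1-s)$ in the basis $T_j(2s-1)$ are therefore at most $2$ in absolute value. By the Chebyshev recurrence, $T_j(2s-1)$ has absolute coefficient sum at most $7^j$.

Substitute $s=d^{-1}\sum_jz_j$ and reduce using $z_j^2=z_j$. Neither step increases the absolute coefficient sum, and the result has the required values. ∎

To avoid a loss depending on $d$, we use a barrier that falls quadratically outside the interval. For $\lambda\ge2$, define

$$G(t)=\sum_{n\ge0}\tfrac34\,4^{-n}\,\theta\big(2^n\lambda(t+\tfrac12)\big)\,\theta\big(2^n\lambda(\tfrac12-t)\big).$$

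Then $G=1$ on $[-\frac12,\frac12]$. Suppose $t$ lies at distance $s/\lambda>0$ outside this interval. All terms with $2^ns\ge1$ vanish. So $G(t)=0$ if $s\ge1$, and $G(t)\le1-s^2/4$ otherwise. In both cases $G(t)\le e^{-s^2/4}$. Consequently

$$G_\times(x):=\prod_jG(x_j)\le e^{-\lambda^2\rho(x)^2/4}\qquad(x\notin B).\tag{11}$$

Apart from its weight, the $n$th term of $G$ is $2^n\lambda$-regular at $\{\pm\frac12\}$ with an absolute constant. Moreover,

$$\sum_n\tfrac344^{-n}2^n\lambda=\tfrac32\lambda,\qquad\sum_n\tfrac344^{-n}\log(2^n\lambda)\le2\log\lambda.$$

Expanding the product and applying Lemma 1 termwise gives

$$\Big\|\prod_{j\in J}G(x_j)\Big\|_{\mathcal R}\le\lambda(C\log\lambda)^{|J|}.\tag{12}$$

Take $q=\lceil\log_2(2/\varepsilon)\rceil$ and $S(x)=p(G(x_1),\dots,G(x_d))$. By multilinearity, $S(x)$ is the expectation of $p$ at independent Bernoulli variables with means $G(x_j)$. Hence

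$$G_\times\le S\le G_\times+2^{-q}(1-G_\times).$$

This shows $0\le S\le1$ and $\{S\ge1\}=B$.

Let $\mathcal E$ be an independent standard exponential variable. For $P\in\mathcal P$,

$$\mathbb E_Pe^{-\lambda^2\rho^2/4}=\mathbb P\{\rho\le2\sqrt{\mathcal E}/\lambda\}\le(2K/\lambda)^\beta\,\mathbb E\,\mathcal E^{\beta/2}.$$

By (11), the error of $S$ is at most $\varepsilon$ for $\lambda=C_{\beta,K}\varepsilon^{-1/\beta}$. Lemma 10 and (12) give

$$\|S\|_{\mathcal R}\le\lambda(C\log\lambda)^{Cm}\le\varepsilon^{-1/\beta}L^{C'm}.\qquad∎$$

### E.2 A test measure for the cube

**Lemma 11.** *Let $n,q,R$ be positive integers with $q\le n$ and $4n+1\le d$. Put $h=1/(16R)$ and $D=\sqrt{nq/8}$. There are a number $\Gamma\ge\max\{1,\pi^{-1}\log R\}$ and a distribution $Q$ on $\Omega\cap\{\rho\ge h\}$ such that every score $f$ satisfies*

$$11^{-q}\le2h\,\Gamma^{-D}\|f\|_{\mathcal R}+4\,\mathbb E_Q|f-\mathbf 1_B|.$$

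*Proof.* **Step 1: an orthogonal comparison matrix.** For $r,c\in[R]$, let $t_{rc}=r-c+\frac12$ and

$$U_{rc}=\frac1{R\sin(\pi t_{rc}/R)}.$$

Then $U_{rc}$ has the sign of $t_{rc}$. Summing a geometric series gives

$$\frac1R\sum_{l=0}^{R-1}e^{2\pi il\,t_{rc}/R}=i\,e^{-\pi it_{rc}/R}\,U_{rc}.$$

The matrix on the left is a diagonal unitary conjugated by the discrete Fourier transform. The phase on the right is a row factor times a column factor. So $U$ is orthogonal.

The matrix $|U|$ of absolute values is circulant. Its row and column sums all equal

$$\Gamma=\sum_{l=0}^{R-1}\frac1{R\sin(\pi(l+\frac12)/R)}\ge\max\{1,\pi^{-1}\log R\},$$

where we used $\sin x\le\min\{1,x\}$. In particular, $|U|/\Gamma$ is doubly stochastic and has operator norm $1$.

**Step 2: one comparison in four coordinates.** Draw a row index $(r,\sigma)$ and a column index $(c,\tau)$ from $[R]\times\{\pm1\}$, with joint probability $|U_{rc}|/(4R\Gamma)$. The sign $z=\sigma\tau\operatorname{sign}(t_{rc})$ is uniform. Define $y\in\mathbb R^4$, indexed by $a,b\in\{\pm1\}$, by

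$$y_{ab}=-\tfrac12+2h\,ab\,t_{rc}+\tfrac14\mathbf 1\{\sigma\ne a\}+\tfrac14\mathbf 1\{\tau\ne b\}.$$

Since $h\le|2ht_{rc}|\le\frac18$, the three coordinates with $(a,b)\ne(\sigma,\tau)$ lie in $[-\frac38,\frac18]$. The fourth equals $-\frac12+2hz|t_{rc}|$. Thus $y\in[-\frac12,\frac12]^4$ exactly when $z=1$. All four coordinates lie in $[-1,1]$, at distance at least $h$ from $\pm\frac12$. Also, $y$ is a function of the row index plus a function of the column index.

Take $n$ independent copies. They give $Y\in\mathbb R^{4n}$ and a uniform $Z\in\{\pm1\}^n$.

**Step 3: the dual polynomial of Bogdanov et al. (2019).** Write $z^J=\prod_{i\in J}z_i$. Let $\mathcal H=\{J\subseteq[n]:|J|\le(n-D)/2\}$, and set

$$\psi(z)=\frac{z^{[n]}}{|\mathcal H|}\Big(\sum_{J\in\mathcal H}z^J\Big)^2=\sum_{J\subseteq[n]}\psi_Jz^J\qquad(z\in\{\pm1\}^n).$$

Parseval's identity gives $\mathbb E|\psi(Z)|=1$, so $|\psi_J|\le1$. The square has degree at most $n-D$, so $\psi_J=0$ when $|J|<D$. Furthermore,

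$$2^{-n}\psi(1,\dots,1)=2^{-n}|\mathcal H|=\mathbb P\Big\{\sum_iZ_i\ge D\Big\}\ge11^{-q}.\tag{13}$$

For the last inequality, split $[n]$ into $q$ blocks, each of size at least $n/(2q)$. The sum $X$ over a block of size $l$ has $\mathbb EX^2=l$ and $\mathbb EX^4\le3l^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P\{X\ge\sqrt l/2\}\ge3/32>1/11$. If this occurs in every block, the total is at least $D$.

**Step 4: the Fourier bound.** Define measures on $\mathbb R^{4n}$ by

$$\nu(\cdot)=\mathbb E[\psi(Z)\mathbf 1\{Y\in\cdot\}],\qquad\bar\nu(\cdot)=\mathbb E[|\psi(Z)|\mathbf 1\{Y\in\cdot\}].$$

Then $\bar\nu$ is a probability measure and $|\nu|\le\bar\nu$. Put

$$W_0=\frac{|U|}\Gamma\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad W_1=\frac U\Gamma\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

The entries of $W_0/(2R)$ are the sampling probabilities of Step 2. The entries of $W_1$ are those of $W_0$ multiplied by $z$.

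By the additive form of $y$, the function $e^{i\eta^\top Y}$ is a row factor times a column factor. Hence

$$\widehat\nu(\eta)=(2R)^{-n}\,u^\top Wu',\qquad W=\sum_J\psi_J\bigotimes_{i=1}^nW_{\mathbf 1\{i\in J\}},$$

where $u$ and $u'$ each have $(2R)^n$ entries of modulus $1$.

The two $2\times2$ factors above are complementary orthogonal projections. So $W$ is an orthogonal direct sum over $J$ of blocks with norm $|\psi_J|\Gamma^{-|J|}$. It follows that $|\widehat\nu(\eta)|\le\|W\|_{\rm op}\le\Gamma^{-D}$ for every $\eta$.

**Step 5: conclusion.** Let $\mu=\Delta_{-1/2,h}\otimes\nu$ and $Q=\frac14|\Delta_{-1/2,h}|\otimes\bar\nu$, with any unused coordinates set to $0$. By Step 2, $Q$ is supported in $\Omega\cap\{\rho\ge h\}$.

By Step 2 and (13), $\int\mathbf 1_B\,d\mu=2^{-n}\psi(1,\dots,1)\ge11^{-q}$. By Lemma 2 and Step 4, $|\int f\,d\mu|\le2h\Gamma^{-D}\|f\|_{\mathcal R}$. The claim follows because $|\mu|\le4Q$. ∎

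### E.3 The lower bound in Theorem 6

For $2\le d\le4$, Theorem 3(b) gives the lower bound $c\,\varepsilon^{-1/\beta}L^{d-1}$. This is at least $\varepsilon^{-1/\beta}L^{d/4}$ for small $\varepsilon$.

For $d\ge5$, apply Lemma 11 with

$$n=\Big\lfloor\frac{d-1}4\Big\rfloor\ge\frac d8,\qquad q=\min\Big\{n,\Big\lfloor\frac L5\Big\rfloor\Big\},\qquad R=\Big\lfloor\frac{(8\cdot11^q\varepsilon)^{-1/\beta}}{16}\Big\rfloor.$$

We have $11^q\le\varepsilon^{-1/2}$. So for $\varepsilon\le\varepsilon_0(\beta)$, we have $q\ge1$, $\log R\ge L/(3\beta)$ and $\Gamma\ge\sqrt L$.

Let $P=h^\beta Q+(1-h^\beta)\delta_0$. Since $\rho\ge h$ on the support of $Q$, $\rho(0)=\frac12$ and $K\ge2$, we have $P\in\mathcal P$.

If $\mathbb E_P|f-\mathbf 1_B|\le\varepsilon$, then $\mathbb E_Q|f-\mathbf 1_B|\le\varepsilon h^{-\beta}\le11^{-q}/8$. Lemma 11 gives

$$\|f\|_{\mathcal R}\ge4R\,11^{-q}\,\Gamma^D\ge C_\beta^{-q}\,\varepsilon^{-1/\beta}L^{D/2}.$$

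Since $q\le\sqrt8\,D$, the right side is at least $\varepsilon^{-1/\beta}L^{D/4}$ once $L$ exceeds a constant depending on $\beta$. Finally, $D=\sqrt{nq/8}\ge c\min\{d,\sqrt{dL}\}=cm$. ∎
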